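# Uniform consistency of kNN regressors over the whole sample for Gaussian functional variables

Claude

*Autonomous unpublished manuscript*

**Keywords:** Functional data analysis; kNN regression; Gaussian measures; Small ball probabilities; Uniform consistency

**Abstract.** We study the largest error of a kNN regressor at the $n$ observed curves, when the covariate is any infinite-dimensional Gaussian element of a separable Banach space. No compactness or entropy condition is imposed. For box-type kernels, this error vanishes for all uniformly continuous regression operators and all sub-Gaussian noises if and only if $k/\log n\to\infty$ and $\log k/\sqrt{\log n}\to0$. When $\log k=O(\sqrt{\log n})$, the largest kNN radius is determined asymptotically within a factor 3, and exactly in Hilbert spaces. Under a doubling condition on the small ball exponent, $k\approx(\log n)^2$ gives the minimax rate for Hölder operators of any order $b\le1$. For Brownian curves in the $L^2$ or supremum norm, this rate is $(\log n)^{-b/6}$.

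## 1. Introduction

Uniform consistency of kNN regression on compact subsets of $\mathbb R^q$ goes back to Devroye (1978). For functional covariates, Ferraty et al. (2010) obtained uniform rates for kernel estimates, and Kudraszow and Vieu (2013) did so for kNN estimates. Both papers work on a set $S_{\mathcal F}$ of controlled entropy, on which all small ball probabilities are comparable. Compactness and entropy conditions remain the basis of later work (see for instance Ling et al. (2020) and Bouka (2026)). For Gaussian curves, optimal rates at a fixed point are studied by Mas (2012) and Chowdhury and Chaudhuri (2020).

The reason given by Kudraszow and Vieu (2013, Section 5) for seeking uniformity is two-stage estimation, in which the first-stage regressor is evaluated at the observed curves. Their Corollary 4 provides this control when the covariate belongs to $S_{\mathcal F}$ with probability one. No nonconstant Gaussian variable satisfies this requirement. Thus the theory does not say whether the fitted values are simultaneously consistent for the most common models of random curves.

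The answer depends on how isolated the most isolated curve is. For the standard normal law on $\mathbb R^q$, $q\ge2$, Penrose (1998) showed that the largest nearest neighbour distance behaves like $(q-1)\log\log n/\sqrt{2\log n}$. In Banach spaces, Goodman (1988) proved that a Gaussian sample approaches and fills the Cameron–Martin ball of radius $\sqrt{2\log n}$, which implies that this distance tends to zero. The speed of approach to that ball was found by Grill (1992) in the setting of Strassen's law, and in much greater generality by Talagrand (1993). The Brownian exponent $1/6$, and a balance of the type (3.1) below, already occur in that problem, which concerns the distance from the sample to a deterministic set.

The aim of this paper is to treat the regression problem for every infinite-dimensional Gaussian law. We determine the largest kNN radius (Theorems 2 and 3) and give a necessary and sufficient condition on $k$ that does not depend on the law (Theorem 4). Under a doubling condition we also prove a matching lower bound for all estimators (Theorem 5). The entropy hypothesis is replaced by a dimension-free bound on the mean reciprocal small ball probability (Theorem 1). We deduce it from a Blaschke–Santaló type inequality of Nakamura and Tsuji (2024). Inequalities of this family are also applied to Gaussian small ball probabilities by Mourtada (2026).

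## 2. The kNN regressor at the observed curves

### 2.1. General notations

Let $(\mathbf X_i,Y_i)_{i\ge1}$ be independent copies of a pair $(\mathbf X,Y)$ valued in $\mathcal F\times\mathbb R$, where $(\mathcal F,\|\cdot\|)$ is a separable Banach space. Let $\mu$ be the law of $\mathbf X$ and $B(\chi,h)$ the closed ball of centre $\chi$ and radius $h$. Put
$$\varphi_\chi(h)=\mu(B(\chi,h)),\qquad \Psi(h)=-\log P(\|\mathbf X_1-\mathbf X_2\|\le h).$$
For a centred Gaussian law, $\Psi(h)=-\log\varphi_0(h/\sqrt2)$. We also write
$$\sigma^2=\sup_{f\in\mathcal F^*,\,\|f\|\le1}\operatorname{Var}f(\mathbf X),\qquad L=\log n,\qquad a_n=\frac{\sqrt{2L}}{\sigma}.$$
The standard normal tail function is $\bar\Phi$. The letters $c,C$ stand for positive constants that do not depend on $n$.

### 2.2. The model and the estimate

The model is $Y=m(\mathbf X)+\varepsilon$ with $E[\varepsilon|\mathbf X]=0$. For a deterministic sequence of integers $2\le k=k_n\le n$, let $H_{n,k}(\chi)$ be the smallest $h$ for which $B(\chi,h)$ contains at least $k$ of $\mathbf X_1,\dots,\mathbf X_n$. The estimate is
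$$\widehat m(\chi)=\frac{\sum_{j=1}^nK\big(\|\chi-\mathbf X_j\|/H_{n,k}(\chi)\big)Y_j}{\sum_{j=1}^nK\big(\|\chi-\mathbf X_j\|/H_{n,k}(\chi)\big)}.$$
We study
$$\Delta_n=\max_{i\le n}|\widehat m(\mathbf X_i)-m(\mathbf X_i)|\qquad\text{and}\qquad M_{n,k}=\max_{i\le n}H_{n,k}(\mathbf X_i).$$

**Remark 1.** Each curve counts as its own first neighbour, so $M_{n,2}$ is the largest nearest neighbour distance. The variable $\Delta_n$ bounds the error at any curve selected from the sample, however the selection depends on the data.

## 3. Rates of uniform consistency over the sample

### 3.1. The hypotheses

Each result will specify which of the following conditions it uses.

- **(H1)** $\mathbf X$ is centred Gaussian and its support is infinite-dimensional.
- **(H2)** $E[e^{t\varepsilon}|\mathbf X]\le e^{Ct^2}$ for all real $t$.
- **(H3)** $K$ is measurable and $c1_{[0,1]}\le K\le C1_{[0,1]}$.
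- **(H4)** $\log k=O(\sqrt{\log n})$.
- **(H5)** There is $\Gamma\ge1$ such that $\Psi(h/2)\le\Gamma\Psi(h)$ for all small $h$.

Gaussian measures are log-concave. Hence, for $\chi$ in the support of $\mu$, the function $h\mapsto\log\varphi_\chi(h)$ is finite, concave and continuous on $(0,\infty)$. Under (H1) there are therefore almost surely no ties among the distances from a sample curve to the others. Moreover $\Psi$ is continuous, and $\Psi(h)/\log(1/h)\to\infty$ as $h\to0$, because $\varphi_0(h)=O(h^q)$ for every $q$. We can thus define $\rho_{n,k}$ as the unique positive root of
$$a_n\rho=\Psi(\rho)+\log k, \tag{3.1}$$
and we write $\rho_n$ for the root corresponding to $k=1$.

**Remark 2.** Under (H1),
$$\rho_n\to0,\qquad \frac{a_n\rho_n}{\log L}\to\infty,\qquad \rho_n\le\rho_{n,k}\le\rho_n+\frac{\log k}{a_n}. \tag{3.2}$$
The first and third statements hold because $\Psi$ is finite and nonincreasing. The second follows from $a_n\rho_n\ge\min\{a_nL^{-1/4},\Psi(L^{-1/4})\}$.

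### 3.2. Main results

We begin with the tool that replaces the entropy condition.

**Theorem 1.** *For every centred Gaussian law on $\mathcal F$ and every $h>0$,*
$$e^{\Psi(h)}\le E\Big[\frac1{\varphi_{\mathbf X}(h)}\Big]\le e^{2\Psi(h)}.$$

The next two results describe the largest kNN radius. They require no regularity of the small ball function or of the eigenvalues.

**Theorem 2.** *Under* (H1) *and* (H4), *almost surely,*
$$1\le\liminf_{n\to\infty}\frac{M_{n,k}}{\rho_{n,k}}\le\limsup_{n\to\infty}\frac{M_{n,k}}{\rho_{n,k}}\le3.$$

**Theorem 3.** *Assume* (H1) *and* (H4), *and let $\mathcal F$ be a Hilbert space. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the covariance of $\mathbf X$, and define $r_{n,k}>0$ by*
$$r_{n,k}^2=\sup_{\theta>0}\ \frac2\theta\Big(\log k+\sum_{i\ge1}\log(1+\theta\lambda_i)-\frac{\log n}{\theta\lambda_1}\Big). \tag{3.3}$$
*Then $M_{n,k}/r_{n,k}\to1$ almost surely.*

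We now turn to regression.

**Theorem 4.** *Under* (H1) *and* (H3), *the following are equivalent:*

(a) *$k/\log n\to\infty$ and $\log k/\sqrt{\log n}\to0$;*

(b) *$\Delta_n\to0$ almost surely, for every uniformly continuous $m$ and every noise satisfying* (H2);

(c) *$\Delta_n\to0$ in probability, for every such $m$ and noise.*

*Moreover, if* (H1)–(H4) *hold and $|m(\chi)-m(\chi')|\le A\|\chi-\chi'\|^b$ on $\mathcal F$, with $0<b\le1$, then almost surely*
$$\Delta_n\le A\big((3+o(1))\rho_{n,k}\big)^b+O\Big(\sqrt{\frac{\log n}k}\Big), \tag{3.4}$$
*where the $o$ and $O$ terms do not depend on $m$.*

Let $\mathcal H_b$ be the class of operators with $|m|\le1$ that satisfy this Hölder condition with $A=1$.

**Theorem 5.** *Assume* (H1) *and* (H5). *Let $0<b\le1$, and let $\varepsilon$ be standard normal and independent of $\mathbf X$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widetilde m}\ \sup_{m\in\mathcal H_b}P\Big(\max_{i\le n}|\widetilde m(\mathbf X_i)-m(\mathbf X_i)|\ge c\rho_n^b\Big)\ge\frac12,$$
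*where the infimum runs over all estimators, including those that use $\mu$ and $b$.*

For $k=\lceil(\log n)^2\rceil$, relations (3.2) and (3.4) give $\Delta_n\le(3^b+o(1))\rho_n^b$ uniformly on $\mathcal H_b$. Under (H5) this choice, which uses neither $\mu$ nor $b$, therefore attains the minimax rate.

### 3.3. Comments on the results

*On the hypotheses.* Centring in (H1) is only a normalization. Condition (H5) is used only for the minimax lower bound. It holds whenever $\Psi(h)\asymp h^{-p}(\log(1/h))^{p'}$, which covers fractional Brownian motion and the Ornstein–Uhlenbeck process in the $L^2$ and supremum norms (see Li and Shao (2001)). Condition (H3) excludes kernels that vanish at 1.

*On Theorem 1.* For a compactly supported law, $E[1/\varphi_{\mathbf X}(h)]$ is classically bounded by a covering number of the support (see Györfi et al. (2002, Chapter 5)). Theorem 1 shows that a Gaussian law behaves in this respect as if its support had entropy at most $2\Psi(h)$.

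The factor 2 cannot be lowered in general. For the standard normal law on $\mathbb R$, $\varphi_x(h)$ is at most $2he^{|x|h}$ times the density at $x$. The expectation is then at least $h^{-2}$, while $e^{\Psi(h)}\sim\sqrt\pi/h$ as $h\to0$.

Jensen's inequality also gives $E[-\log\varphi_{\mathbf X}(h)]\le2\Psi(h)$ for all $h$. This improves the asymptotic bound $2\Psi(h/\sqrt2)$ of Dereich and Lifshits (2005, Corollary 4.4).

*On the rates of convergence.* If $\Psi(h)\asymp h^{-p}$ with $p>0$, the minimax rate over the sample is
$$(\log n)^{-b/(2p+2)},$$
whereas the familiar rate at a fixed Cameron–Martin curve is $(\log n)^{-b/p}$. For Brownian motion these are $(\log n)^{-b/6}$ and $(\log n)^{-b/2}$. Theorem 4 also rules out every polynomial choice $k\approx n^\alpha$, $\alpha>0$.

For Brownian motion in $L^2[0,1]$ we have $\lambda_1=4/\pi^2$, and the sum in (3.3) equals $\log\cosh\sqrt\theta$. If $\log k=o(L^{1/3})$, the substitution $\theta^{-1/2}=vL^{-1/3}$ gives $L^{1/3}r_{n,k}^2\to\max_{v>0}(2v-\pi^2v^4/2)$. Hence
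$$M_{n,k}\sim\sqrt{3/2}\;(\pi^2\log n)^{-1/6}\quad\text{almost surely}.$$

The loss is caused by few curves. If $N_i$ counts the sample points in $B(\mathbf X_i,h)$, then $E[1/N_i|\mathbf X_i]\le1/(n\varphi_{\mathbf X_i}(h))$. By Theorem 1, the expected number of curves with $H_{n,k}(\mathbf X_i)>h$ is at most $ke^{2\Psi(h)}$, whatever the sample size.

*On the mode of convergence.* Almost sure convergence in Theorem 4 cannot be strengthened to the almost complete convergence customary in this field (see Remark 3).

## 4. Proofs

Inequalities involving $n$ are understood to hold for $n$ large enough.

### 4.1. A general lemma

Like Lemma 3 of Kudraszow and Vieu (2013), the following result passes from deterministic to random radii. Here the centres are random as well. It holds for any atomless law $\mu$.

**Lemma 6.** *Let $(h_n)$ be a bounded positive sequence.*

(i) *If $P(\varphi_{\mathbf X}(h_n)\le kL^2/n)\le1/(nL^3)$ for large $n$, then almost surely $M_{n,k}\le h_n+1/L$ for large $n$.*

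(ii) *If $P(\varphi_{\mathbf X}(h_n)\le k/(nL^4))\ge L^2/n$ for large $n$, then almost surely $M_{n,k}\ge h_n-1/L$ for large $n$.*

**Proof.** Consider the block $N/2<n\le N=2^l$, on which $L\le l\le2L$. Split it into $O(l)$ groups according to the value of $\lfloor lh_n\rfloor$. Within a group, the values $h_n$ differ by at most $1/l\le1/L$. By the Borel–Cantelli lemma we may discard, for each group, an event of probability $O(l^{-3})$.

(i) In each group choose the index $n'$ maximizing $p_n=k_n(\log n)^2/n$. Discard the event that $\varphi_{\mathbf X_i}(h_{n'})\le p_{n'}$ for some $i\le N$. Then, for all $n$ in the group,
$$\varphi_{\mathbf X_i}(h_n+1/L)>p_n\quad\text{for all } i\le n.$$
Given an $\mathbf X_i$ satisfying this inequality, the number of other sample points in $B(\mathbf X_i,h_n+1/L)$ is binomial with mean at least $kL^2/2$. By Chernoff's inequality it is less than $k$ with probability at most $e^{-L^2/8}$. Since $\sum_nne^{-L^2/8}<\infty$, the claim follows.

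(ii) In each group choose $n'$ minimizing $k_n$. Choose a Borel set $V$ with $\mu(V)=l/N$ on which $\varphi_\chi(h_{n'})\le k_{n'}/(n'\log^4n')$. The probability that none of $\mathbf X_1,\dots,\mathbf X_{N/2}$ lies in $V$ is at most $e^{-l/2}$.

The number of pairs $i\ne j$ in $\{1,\dots,N\}$ with $\mathbf X_i\in V$ and $\|\mathbf X_i-\mathbf X_j\|\le h_{n'}$ has mean $O(k_{n'}l^{-3})$. It therefore reaches $k_{n'}-1$ with probability $O(l^{-3})$.

Outside these two events, some ball $B(\mathbf X_i,h_{n'})$ with $i\le N/2$ contains fewer than $k_{n'}$ of $\mathbf X_1,\dots,\mathbf X_N$. Thus $M_{n,k_n}>h_{n'}$ throughout the group. □

### 4.2. Gaussian preliminaries

Standard facts on Gaussian measures can be found in Bogachev (1998). For $u,t\ge0$,
$$e^{ut-t^2/2}\le\bar\Phi(u-t)/\bar\Phi(u)\le e^{(u+1)t}. \tag{4.1}$$
The first bound follows by shifting the variable of integration. The second holds because the normal hazard rate is at most $u+1$ on $(-\infty,u]$. In particular, if $1/n\le\bar\Phi(u)\le1/2$, then $0\le u\le\sqrt{2L}$, and for bounded $h\geq 0$,
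$$\bar\Phi(u-h/\sigma)\le C\bar\Phi(u)e^{a_nh}. \tag{4.2}$$

The supremum defining $\sigma$ is attained at some $f$, by weak-star sequential compactness of the dual unit ball. Put
$$\xi=f(\mathbf X)/\sigma,\qquad\chi_0=E[\xi\mathbf X],\qquad\mathbf X'=\mathbf X-\xi\chi_0,$$
and define $\xi_i,\mathbf X_i'$ likewise. Then $\xi$ is standard normal and independent of $\mathbf X'$. Also $f(\mathbf X')=0$ and $\|\chi_0\|=f(\chi_0)=\sigma$. Introduce the semi-metric and ball probabilities
$$\tilde d(\chi,\chi')=\min_{s\in\mathbb R}\|\chi-\chi'+s\chi_0\|,\qquad\tilde\varphi_\chi(h)=P(\tilde d(\mathbf X,\chi)\le h)\ge\varphi_\chi(h).$$
The variables $\tilde d(\mathbf X_i,\chi)$, $\tilde d(\mathbf X_i,\mathbf X_j)$ and $\tilde\varphi_{\mathbf X_i}(h)$ depend only on the $\mathbf X_i'$, so they are independent of the $\xi_i$.

**Lemma 7.** *Assume* (H1).

(i) *Let $p_n=n^{-1+o(1)}$ and let $\eta_n>0$ be bounded. Then, uniformly in $\chi$ and $h$,*
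$$\varphi_\chi(h)>p_n\ \Longrightarrow\ \varphi_\chi(h+\eta_n)>p_ne^{(1-o(1))a_n\eta_n}.$$

(ii) *For bounded $h>0$,*
$$E\tilde\varphi_{\mathbf X}(h)=P(\tilde d(\mathbf X_1,\mathbf X_2)\le h)\le CLe^{-\Psi(h+1/L)}.$$

**Proof.** (i) Write $p_n=\bar\Phi(u)$, so that $u\sim\sigma a_n$. The Cameron–Martin unit ball is contained in $B(0,\sigma)$. The Gaussian isoperimetric inequality therefore gives $\varphi_\chi(h+\eta_n)>\bar\Phi(u-\eta_n/\sigma)$. Apply (4.1).

(ii) Condition on $\mathbf X_1',\mathbf X_2'$, and suppose that $\|\mathbf X_1'-\mathbf X_2'+s\chi_0\|\le h$ for some $s$. Applying $f$ shows that $|s|\le h/\sigma$. With conditional probability at least $c/L$, the variable $\xi_1-\xi_2$ is within $1/(\sigma L)$ of $s$, and then $\|\mathbf X_1-\mathbf X_2\|\le h+1/L$. □

### 4.3. Proof of Theorem 1

The lower bound is Jensen's inequality. For the upper bound we use Corollary 1.6 of Nakamura and Tsuji (2024), with exponents $1/2$ and $-1$. It states that every even $g\ge0$ on $\mathbb R^q$ with $0<\int\sqrt g<\infty$ satisfies
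$$\Big(\int\sqrt g\Big)^2\int\Big(\int e^{\langle x,y\rangle}g(y)\,dy\Big)^{-1}dx\le(4\pi)^q. \tag{4.3}$$

Let $\gamma$ be the standard normal law on $\mathbb R^q$, and let $S$ be a symmetric Borel set with $\gamma(S)>0$. For $g(y)=1_S(y)e^{-|y|^2/2}$ we have
$$\gamma(x+S)=\frac{e^{-|x|^2/2}}{(2\pi)^{q/2}}\int e^{\langle x,y\rangle}g(y)\,dy,\qquad\int\sqrt g=(4\pi)^{q/2}\gamma(S/\sqrt2).$$
Thus (4.3) becomes
$$\int\frac{d\gamma(x)}{\gamma(x+S)}\le\frac1{\gamma(S/\sqrt2)^2}. \tag{4.4}$$

Choose $f_1,f_2,\dots\in\mathcal F^*$ with $\|\chi\|=\sup_j|f_j(\chi)|$. Then
$$\varphi^{(q)}_\chi(h):=P\Big(\max_{j\le q}|f_j(\mathbf X-\chi)|\le h\Big)\ \downarrow\ \varphi_\chi(h)\quad\text{as }q\to\infty. \tag{4.5}$$
The vector $(f_j(\mathbf X))_{j\le q}$ has the law of $UG$, for some matrix $U$ and $G\sim\gamma$. Consequently $\varphi^{(q)}_{\mathbf X}(h)$ has the law of $\gamma(G+S)$, where $S=\{y:Uy\in[-h,h]^q\}$ is symmetric and convex. Since $\gamma(S/\sqrt2)\ge e^{-\Psi(h)}$, the result follows from (4.4) by monotone convergence. □

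### 4.4. Proof of Theorem 2

Write $\rho=\rho_{n,k}$ and fix $\delta\in(0,1)$. By (3.2) and (H4), $\rho$ is bounded and $1/L=o(\rho)$. Also $e^{\delta a_n\rho/2}$ exceeds every fixed power of $L$.

(a) *Upper bound.* Put $p_n=e^{-2\Psi(\rho)}/(nL^3)$. Since $\Psi(\rho)\le a_n\rho=O(\sqrt L)$, we have $p_n=n^{-1+o(1)}$. Theorem 1 and Markov's inequality give
$$P(\varphi_{\mathbf X}(\rho)\le p_n)\le1/(nL^3).$$
If $\varphi_\chi(\rho)>p_n$, then Lemma 7(i) and (3.1) give
$$\varphi_\chi((3+\delta)\rho)>p_ne^{(2+\delta/2)a_n\rho}=\frac{k^2e^{\delta a_n\rho/2}}{nL^3}\ge\frac{kL^2}n.$$
So Lemma 6(i) applies with $h_n=(3+\delta)\rho$.

(b) *Lower bound.* Put $h=(1-\delta)\rho$ and define $u$ by $\bar\Phi(u)=2L^2/n$. By independence and Markov's inequality, the set
$$\{\chi:\ f(\chi)\ge\sigma u,\ \ \tilde\varphi_\chi(h)\le2E\tilde\varphi_{\mathbf X}(h)\}$$
has measure at least $L^2/n$. For $\chi$ in this set, $\mathbf X\in B(\chi,h)$ implies both $\xi\ge u-h/\sigma$ and $\tilde d(\mathbf X,\chi)\le h$. Hence (4.2) and Lemma 7(ii) give
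$$\varphi_\chi(h)\le\bar\Phi(u-h/\sigma)\,\tilde\varphi_\chi(h)\le\frac{CL^3}ne^{a_nh-\Psi(\rho)}=\frac{CL^3k}ne^{-\delta a_n\rho}\le\frac k{nL^4}.$$
So Lemma 6(ii) applies with $h_n=h$. Let $\delta\to0$. □

### 4.5. Proof of Theorem 3

Write $r=r_{n,k}$ and $D(\theta)=\sum_i\log(1+\theta\lambda_i)$, and let $F(\theta)$ be the function maximized in (3.3). Here $\sigma^2=\lambda_1$. Since $D(\theta)\le C\theta$, condition (H4) shows that $r$ is bounded. Since $D(\theta)/\log\theta\to\infty$, the choice $\theta=L/\log L$ shows that
$$a_nr/\log L\to\infty. \tag{4.6}$$

Let $\zeta_i$ be the standardized Karhunen–Loève coordinates of a point $\chi$ in the support. Under $\mu$ they are independent standard normal variables. A Gaussian integration gives
$$Z_\theta(\chi):=Ee^{-\theta\|\mathbf X-\chi\|^2/2}=e^{-D(\theta)/2-Q_\theta(\chi)},\qquad Q_\theta=\frac12\sum_iw_i\zeta_i^2,\quad w_i=\frac{\theta\lambda_i}{1+\theta\lambda_i}.$$

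(a) *Upper bound.* Fix $\kappa>1$, and put $h=\kappa r$ and $\theta_j=2j/h^2$ for integers $j\geq1$. The function $v\mapsto\log\varphi_\chi(h\sqrt v)$ is concave and nondecreasing. So there is $\tau\ge0$ such that $\varphi_\chi(h\sqrt v)\le\varphi_\chi(h)e^{\tau(v-1)}$ for all $v>0$. For $j=\lceil\tau\rceil+1$ this yields
$$Z_{\theta_j}(\chi)=\int_0^\infty je^{-jv}\varphi_\chi(h\sqrt v)\,dv\le je^{2-j}\varphi_\chi(h).$$
Therefore $\varphi_\chi(h)\le k/(nL^4)$ implies that, for some $j\ge1$,
$$Q_{\theta_j}(\chi)\ge y_j:=L-\log k+4\log L+j-2-\log j-D(\theta_j)/2.$$

Put $s=\kappa^{-1/2}$, $\theta=\theta_j$ and $t=1+s/(\theta\lambda_1)$. Then $1-tw_i=(1-s\lambda_i/\lambda_1)/(1+\theta\lambda_i)$, so
$$Ee^{tQ_\theta(\mathbf X)}=e^{D(\theta)/2}\prod_i(1-s\lambda_i/\lambda_1)^{-1/2}=Ce^{D(\theta)/2}.$$
By (H4), $sy_j\ge L/\kappa-D(\theta)/2$ for all $j$ once $n$ is large. Markov's inequality and the bound $D(\theta)\le C\theta$ now give
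$$P(Q_\theta(\mathbf X)\ge y_j)\le\frac{Cje^{-j}}{nL^4}\exp\Big(\log k+D(\theta)-\frac L{\kappa\theta\lambda_1}\Big).$$
The last exponent is at most $\kappa\theta F(\kappa\theta)/2\le\kappa\theta r^2/2=j/\kappa$. Summing over $j$, we obtain
$$P\big(\varphi_{\mathbf X}(h)\le k/(nL^4)\big)\le C/(nL^4).$$
By Lemma 7(i) and (4.6), $\varphi_\chi(h)>k/(nL^4)$ implies $\varphi_\chi(h+(\kappa-1)r)>kL^2/n$. So Lemma 6(i) applies with $h_n=(2\kappa-1)r$.

(b) *Choice of $\theta$ for the lower bound.* Fix $\delta\in(0,1/2)$ and define $\theta^*$ by $2L/(\theta^{*2}\lambda_1)=\delta r^2/2$. Since $(\log k+D(\theta))/\theta$ is nonincreasing, $F(\theta)\le F(\theta^*)+\delta r^2/2$ for $\theta\ge\theta^*$. We can therefore choose $\theta\le\theta^*$ with $F(\theta)\ge(1-\delta)r^2$. For this $\theta$,
$$r^2\ge F(2\theta)\ge\frac{F(\theta)}2+\frac L{2\theta^2\lambda_1}.$$
Consequently
$$a_n/(2r)\le\theta\le C\sqrt L/r=o(L). \tag{4.7}$$

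(c) *Lower bound.* Put $h^2=(1-2\delta)r^2$. Since $\varphi_\chi(h)\le e^{\theta h^2/2}Z_\theta(\chi)$, we have $\varphi_\chi(h)\le k/(nL^4)$ whenever
$$Q_\theta(\chi)\ge y:=L-\log k+4\log L+\theta h^2/2-D(\theta)/2.$$
By (4.7), $y\sim L$ and $w_1\to1$. Let $Q'=Q_\theta(\mathbf X)-w_1\zeta_1^2/2$. Integrating first in $\zeta_1$ and using $\bar\Phi(z)\ge ce^{-z^2/2}/(1+z)$ for $z\ge0$, we get
$$P(Q_\theta(\mathbf X)\ge y)\ge cL^{-1/2}e^{-y/w_1}E\big[e^{Q'}1_{\{Q'\le y\}}\big].$$

We have $Ee^{Q'}=e^{D(\theta)/2}(1+\theta\lambda_1)^{-1/2}$. Under the probability with density proportional to $e^{Q'}$, each $\zeta_i$ with $i\ge2$ is centred normal with variance $1+\theta\lambda_i$. The mean of $Q'$ is then $O(\theta)=o(y)$, so $\{Q'\le y\}$ has probability at least $1/2$.

Finally, (4.7) gives $y/w_1\le y+L/(\theta\lambda_1)+C$. Combining these estimates with (4.6),
$$nP(Q_\theta(\mathbf X)\ge y)\ge cL^{-5}e^{\theta(F(\theta)-h^2)/2}\ge cL^{-5}e^{\delta a_nr/4}\ge L^2.$$
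So Lemma 6(ii) applies with $h_n=h$. Let $\kappa\to1$ and $\delta\to0$. □

### 4.6. Proof of Theorem 4

To prove that $k/\log n\to\infty$ is necessary, we must exclude the possibility that a few curves are the neighbours of nearly all the others. The next lemma does this. Its proof uses the transport computation of Cordero-Erausquin (2002). For related improvements of the Gaussian transport inequality under centring, see Mikulincer (2021).

**Lemma 8.** *Assume* (H1). *If $P(\varphi_{\mathbf X}(h)\ge\bar\Phi(u))\ge e^{-J}$, then for every $t>0$,*
$$P\big(\varphi_{\mathbf X}(h)\ge\bar\Phi(u+t)\big)\ge1-J/t^2.$$

**Proof.** By (4.5), the hypothesis passes to $\varphi^{(q)}$ and the conclusion passes to the limit. So it suffices to treat $\gamma(G+S)$, with $S\subset\mathbb R^q$ symmetric and convex. By log-concavity, the set $V=\{x:\gamma(x+S)\ge\bar\Phi(u)\}$ is symmetric and convex, and $\gamma(V)\ge e^{-J}$.

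Let $x\mapsto x+R(x)$ be the Brenier map from $\gamma$ to $\gamma(\cdot|V)$. It is the gradient of a convex function, and it is 1-Lipschitz by the theorem of Caffarelli (2000). The change of variables formula reads, almost everywhere,
$$-\log\gamma(V)=\tfrac12|R(x)|^2+\langle x,R(x)\rangle-\log\det(I+\nabla R(x)),$$
where $\nabla R$ is symmetric with eigenvalues in $(-1,0]$. On that interval, $s-\log(1+s)\ge s^2/2$. Integrating against $\gamma$ and integrating by parts, we find
$$J\ge\tfrac12E|R(G)|^2+\tfrac12E\|\nabla R(G)\|_{HS}^2\ge E|R(G)|^2.$$
The last step is the Gaussian Poincaré inequality, since $ER(G)=0$ by symmetry of $V$.

Hence $|R(G)|\le t$ with probability at least $1-J/t^2$. A set of $\gamma$-measure at least $\bar\Phi(u)$ has measure at least $\bar\Phi(u+t)$ after a translation of length at most $t$ (Kuelbs and Li, 1998). Apply this to $G+R(G)+S$. □

We now prove the theorem. Write $\widehat m(\mathbf X_i)=\sum_jW_{ij}Y_j$. By (H3), each row of weights sums to one and has exactly $k$ nonzero entries, all between $c/k$ and $C/k$.

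*Sufficiency and rate.* By (H2), conditionally on the curves,
$$P\Big(\max_{i\le n}\Big|\sum_jW_{ij}\varepsilon_j\Big|>t\sqrt{L/k}\Big)\le2n^{1-ct^2},$$
which is summable for large $t$. If $\omega$ is the modulus of continuity of $m$, it follows that almost surely
$$\Delta_n\le\omega(M_{n,k})+O(\sqrt{L/k}). \tag{4.8}$$
Theorem 2 and (3.2) give (3.4) and (a)⇒(b). Clearly (b)⇒(c).

*Necessity of $\log k=o(\sqrt L)$.* Suppose that $\log k\ge2\delta\sqrt L$ along a subsequence, for some $\delta>0$. Take $m=f$ and $\varepsilon=0$, and define $u$ by $\bar\Phi(u)=L/n$. By (4.2), the expected number of $j$ with $\xi_j>u-\delta$ is at most $CLe^{\delta\sqrt{2L}}=o(k)$. With probability tending to one, this number is below $k/2$ and $\max_j\xi_j\ge u$.

Let $i$ maximize $\xi_i$. All neighbours of $\mathbf X_i$ have $\xi_j\le\xi_i$, and at least $k/2$ of them have $\xi_j\le\xi_i-\delta$. So $\Delta_n\ge c\sigma\delta$, and (c) fails.

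*Necessity of $k/L\to\infty$.* Suppose that $k\le CL$ along a subsequence. Take $m=0$ and independent standard normal noise. Put $\alpha=\bar\Phi(\sqrt L/10)=n^{-1/200+o(1)}$. Let $h$ be a quantile of order $n^{-1.1}$ of the variable $\min\{s:\varphi_{\mathbf X}(s)\ge\alpha\}$. By continuity of $\varphi_\chi$,
$$P(\varphi_{\mathbf X}(h)>\alpha)\le n^{-1.1}\le P(\varphi_{\mathbf X}(h)\ge\alpha).$$
Apply Lemma 8 with $J=1.1L$ and $t=1.1\sqrt L$. Since $\bar\Phi(1.2\sqrt L)\ge n^{-3/4}$, it gives $P(\varphi_{\mathbf X}(h)\ge n^{-3/4})\ge1/11$.

Chernoff's inequality and a union bound show that, with probability tending to one:

- at least $n/12$ indices $i$, which we call good, satisfy $H_{n,k}(\mathbf X_i)\le h$;
- every ball $B(\mathbf X_j,h)$ contains at most $2n\alpha$ sample points.

Each sample point is then a neighbour of at most $2n\alpha$ good curves. So each good neighbour set meets at most $2kn\alpha$ good neighbour sets. A greedy selection yields at least $1/(24k\alpha)\ge n^{1/300}$ pairwise disjoint ones.

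Given the curves, the corresponding fitted values are independent centred normal variables with variances at least $1/k$. Thus $\Delta_n\ge\sqrt{L/(300k)}\ge c$ with probability tending to one, and (c) fails. □

**Remark 3.** Let $\bar\Phi(u)=1/n$. By (4.1), with probability at least $e^{-C\sqrt L}$ one of the $\xi_i$ exceeds $u+1$ and all the others are below $u$. On this event $\Delta_n\ge c$ for $m=f$, $\varepsilon=0$ and any $k\ge2$. These probabilities are not summable, so $\Delta_n$ does not tend to zero almost completely.

### 4.7. Proof of Theorem 5

The operator $m$ must be chosen before the curves are drawn, so we cannot simply place a bump at the most isolated curve. We use a prior built on a random partition. The partition and its padding estimate adapt ideas of Calinescu et al. (2005) and Mendel and Naor (2007).

Write $\rho=\rho_n$ and $J=\Psi(\rho)=a_n\rho$. By (3.2), $J/\log L\to\infty$ and $J=o(\sqrt L)$.

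(a) *Choice of a radius.* The function $\Lambda(h)=E[-\log\tilde\varphi_{\mathbf X}(h)]$ is nonnegative and nonincreasing. By Theorem 1, Jensen's inequality and (H5),
$$\Lambda(\rho/8)\le2\Psi(\rho/8)\le2\Gamma^3J.$$
Divide $[\rho/8,\rho/4]$ into $N_0=\lceil32\Gamma^3\rceil$ intervals of length $2\eta$, where $\eta=\rho/(16N_0)$. On one of them, say $[r-\eta,r+\eta]$, the function $\Lambda$ decreases by at most $J/16$. With $\pi(\chi)=\tilde\varphi_\chi(r-\eta)/\tilde\varphi_\chi(r+\eta)$, Markov's inequality gives
$$P(\pi(\mathbf X)\ge e^{-J/8})\ge1/2. \tag{4.9}$$

(b) *The prior.* Define $u$ by $n\bar\Phi(u)=e^{J/4}$. Let $(\mathbf Z_l,t_l)_{l\ge1}$, with $t_1<t_2<\cdots$, be a Poisson process on $\mathcal F\times[0,\infty)$ with intensity $\mu\otimes dt$. Let $(s_l)$ be independent uniform signs. The process, the signs, the curves and the noise are mutually independent. Put
$$g_l(\chi)=\Big[\min\Big\{\eta,\ \ f(\chi)-\sigma u+\eta,\ \ r-\tilde d(\chi,\mathbf Z_l),\ \ \min_{l'<l}\tilde d(\chi,\mathbf Z_{l'})-r\Big\}\Big]_+,$$
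and $m=\frac12\sum_ls_lg_l^b$.

Each $g_l$ is 1-Lipschitz. If $g_l(\chi)>0$, then $l$ is the first index with $\tilde d(\chi,\mathbf Z_l)\le r$. So at most one term is nonzero at each point, and $m\in\mathcal H_b$.

(c) *The extreme curves are separated.* Let $I=\{i\le n:\xi_i\ge u-\eta/\sigma\}$. Since $a_n\eta\le J/16$, inequality (4.2) gives $E|I|\le Ce^{5J/16}$. By independence and Lemma 7(ii), the expected number of pairs of distinct $i,j\in I$ with $\tilde d(\mathbf X_i,\mathbf X_j)\le\rho/2$ is at most $CLe^{5J/8-J}\to0$. With probability tending to one there is no such pair.

(d) *One of them carries a full bump.* By (4.9) and independence, the number of $i$ with $\xi_i\ge u$ and $\pi(\mathbf X_i)\ge e^{-J/8}$ is binomial with mean at least $e^{J/4}/2$. It exceeds $e^{J/4}/4$ with probability tending to one.

Call $\chi$ padded if the first $\mathbf Z_l$ within $\tilde d$-distance $r+\eta$ of $\chi$ is within $\tilde d$-distance $r-\eta$. This has probability $\pi(\chi)$. Condition on curves that are separated as in (c). The $\tilde d$-balls of radius $r+\eta\le\rho/4$ around the $\mathbf X_i$, $i\in I$, are disjoint, so their padding events are independent. Hence some $\mathbf X_i$ with $\xi_i\ge u$ is padded, except with probability at most $\exp(-e^{J/8}/4)+o(1)$.

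(e) *Conclusion.* Take the first such $i$, and let $l$ be the index given by its padding. Then $g_l(\mathbf X_i)=\eta$. For $j\ne i$ we have $g_l(\mathbf X_j)=0$, because either $j\notin I$ or $\tilde d(\mathbf X_i,\mathbf X_j)>2r$.

Given the curves, the Poisson process and the other signs, the only observation that depends on $s_l$ is $Y_i=s_l\eta^b/2+\varepsilon_i$. Any guess of $s_l$ is therefore wrong with probability at least $\bar\Phi(\eta^b/2)\to1/2$. An estimate of $m(\mathbf X_i)$ with error less than $\eta^b/2$ has the correct sign. Averaging over the prior proves the theorem with $c=(16N_0)^{-b}/2$. □

## 5. Extensions

The rates are stable under bi-Lipschitz changes of the covariate, so they extend to some non-Gaussian curves.

**Corollary 9.** *Let $\mathbf X=T(\mathbf G)$, where $\mathbf G$ satisfies* (H1) *and $T$ is a bi-Lipschitz bijection of $\mathcal F$. Compute $\sigma$, $\Psi$ and $\rho_{n,k}$ from $\mathbf G$. Under* (H2)–(H4), *almost surely $M_{n,k}\asymp\rho_{n,k}$, and for $m\in\mathcal H_b$,*
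$$\Delta_n=O\big(\rho_{n,k}^b+\sqrt{\log n/k}\big).$$
*Under* (H5) *and independent standard normal noise, the conclusion of Theorem 5 also holds.*

**Proof.** The map $T$ changes every kNN radius by a bounded factor. Inequality (4.8) needs only (H2) and $W_{ij}\le C/k$, which remains true in the presence of ties. For the lower bound, compose the prior of Section 4.7 with $T^{-1}$ and multiply it by a small constant. □

For example, let $d\mathbf X_t=\beta(\mathbf X_t)\,dt+dW_t$ on $[0,1]$, with $\mathbf X_0=0$, $W$ a Brownian motion and $\beta$ Lipschitz. By Gronwall's lemma the solution map is a bi-Lipschitz bijection of $C[0,1]$. The minimax rate over the sample is therefore $(\log n)^{-b/6}$ for all these diffusions, and kNN with $k=\lceil(\log n)^2\rceil$ attains it.

Two questions are not settled here. One is the minimax rate when (H5) fails. The other is the exact constant in Theorem 2 outside Hilbert spaces, in particular for Brownian motion in the supremum norm.
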